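# Minimum-Variance Learning of a Changing State: Stable Cycles of Every Period and Exponentially Many Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network track a drifting state. In each round, every agent takes the minimum-variance unbiased combination of a fresh private signal and its neighbors' previous estimates. The error covariance of this process is known to converge on complete graphs, and a steady state is known to exist on every graph. Convergence and uniqueness on general graphs have remained open. This paper shows that both fail, even on connected undirected graphs with identically distributed signals. For every noise level and every nonzero persistence of the state, there are networks with stable cycles of any prescribed period. There are also networks that oscillate forever when each agent starts from its own signal, and networks of bounded degree with $2^{\Omega(n)}$ stable equilibria on $n$ agents. The proofs derive an explicit scaling limit of the covariance recursion and transfer its periodic orbits to finite graphs. In the other direction, the recursion converges exponentially to a unique equilibrium when the degrees are small relative to the model parameters.

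## 1 Introduction

We consider $n$ agents who track a state $\theta_t$ from private signals $\zeta_i(t)$:

$$\theta_{t+1}=\rho\,\theta_t+\nu_{t+1},\qquad \zeta_i(t)=\theta_t+\eta_i(t). \tag{1}$$

Here $0<|\rho|\le1$. The innovations $\nu_t\sim N(0,1)$ and the noises $\eta_i(t)\sim N(0,\sigma^2)$ are independent, and $\sigma>0$. The agents are the vertices of an undirected graph, and $N_i$ consists of $i$ and its neighbors. Agent $i$ updates its estimate by

$$\hat\theta_i(t+1)=w_{i0}\,\zeta_i(t+1)+\sum_{j\in N_i}w_{ij}\,\rho\,\hat\theta_j(t),\qquad w_{i0}+\sum_{j\in N_i}w_{ij}=1. \tag{2}$$

The constraint keeps the estimate unbiased. In each round, the real weights are chosen to minimize the variance of the new error.

Let $V(t)$ be the covariance matrix of the errors $\hat\theta_i(t)-\theta_t$. It follows a deterministic recursion

$$V(t+1)=\Phi(V(t)).$$

A fixed point of $\Phi$ is an *equilibrium*: the weights are constant in time, and each agent's weights are optimal given those of the others. The *cold start* is $\hat\theta_i(0)=\zeta_i(0)$, for which $V(0)=\sigma^2I$.

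For one agent, (2) is a Kalman filter and its variance converges to a unique limit. For a network, (2) is a basic model of both social learning and decentralized filtering. It raises two questions. Does $V(t)$ converge on every graph? Is the equilibrium unique?

This paper answers both in the negative, for every $\rho$ and $\sigma$ in the model. It makes three contributions.

- For every $k\ge2$, some connected graph has a stable cycle of least period $k$ (Theorem 4). Permanent oscillation also occurs from the cold start (Theorem 5).
- There are connected graphs of bounded degree with $2^{\Omega(n)}$ stable equilibria (Theorem 6).
- If $9\rho^2\sigma^4\max_i|N_i|<1$, the equilibrium is unique and attracts every initial condition exponentially fast (Theorem 3).

### 1.1 Related works

Frongillo, Schoenebeck and Tamuz [1] introduced rule (2) for $\rho=1$ under the name *best response*. They proved convergence to a steady state on the complete graph, leaving general graphs open.

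Dasaratha, Golub and Hak [2] studied a Bayesian model with an autoregressive state. With one period of memory, its stationary linear equilibria are the fixed points of $\Phi$. They proved existence on every network and uniqueness on certain symmetric networks. To our knowledge, neither convergence nor uniqueness has since been decided in general.

For a constant state and no fresh signals, repeated minimum-variance combination was studied by Mossel and Tamuz [3]. Mossel, Olsman and Tamuz [4] treated agents with perfect recall. Section 6 compares these works with ours.

### 1.2 Notation and basic definitions

- $J$ is the all-ones matrix, $\|A\|=\max_{ij}|A_{ij}|$, and $A(x,y)=x^{\mathsf T}Ay$. Thus $|A(x,y)|\le\|A\|\,|x|_1|y|_1$.
- PSD means symmetric positive semidefinite. The map $\Phi$ acts on positive definite matrices.
- $L_i$ is the space of vectors supported on $N_i$ whose entries sum to zero.
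- A periodic orbit is *stable* if it attracts a neighborhood of itself at an exponential rate. Perturbations need not respect any symmetry of the graph.

All proofs are in Section 7.

## 2 Properties of the map $\Phi$

### 2.1 The optimal weights

The update has two stages. An agent first pools the old estimates that it sees. It then weights the pooled estimate and its fresh signal by their inverse variances.

For positive definite $V$, let $\alpha^i$ minimize $V(\alpha,\alpha)$ over vectors supported on $N_i$ with sum one. Define

$$\Pi(V)_{ij}=V(\alpha^i,\alpha^j).$$

For PSD $M$, put $\kappa_i=1+\rho^2M_{ii}$, $p_i=\sigma^2/(\sigma^2+\kappa_i)$ and $q_i=1-p_i$. Define

$$\Theta(M)_{ij}=p_ip_j(1+\rho^2M_{ij})+\sigma^2q_i^2\,\mathbf 1\{i=j\}. \tag{3}$$

**Lemma 1.** *The optimal weights in (2) are $w_{ij}=p_i\alpha^i_j$ and $w_{i0}=q_i$, computed from $M=\Pi(V)$. Hence $\Phi=\Theta\circ\Pi$. The map $\Theta$ is injective, and*

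$$\Theta(M)_{ii}=\sigma^2q_i,\qquad \Theta(M)\succeq\frac{\sigma^2}{(1+\sigma^2)^2}I.$$

We work with $M(t)=\Pi(V(t))$, which evolves under $\Psi=\Pi\circ\Theta$. Since $\Phi^t=\Theta\circ\Psi^{t-1}\circ\Pi$, the map $\Theta$ carries distinct stable orbits of $\Psi$ to distinct stable orbits of $\Phi$. It preserves least periods.

### 2.2 The derivative

**Lemma 2.** *Let $\pi^{ij}$ be the $V$-orthogonal projection of $\alpha^j$ onto $L_i$. For symmetric matrices $E$ and $A$,*

$$d\Pi(V)[E]_{ij}=E(\alpha^i,\alpha^j)-E(\pi^{ij},\alpha^i)-E(\pi^{ji},\alpha^j), \tag{4}$$

$$d\Theta(M)[A]_{ij}=\rho^2p_ip_j\Big(A_{ij}-\frac{1+\rho^2M_{ij}}{\sigma^2}(p_iA_{ii}+p_jA_{jj})\Big)+2\rho^2p_i^2q_iA_{ii}\,\mathbf 1\{i=j\}. \tag{5}$$

## 3 Hub–satellite networks and their scaling limit

A *pattern* is a finite connected undirected graph $H$, with loops allowed, in which each neighbor set $I(v)$ has between one and three elements. Algorithm 1 turns a pattern into a connected undirected network.

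> **Algorithm 1. The network $\mathcal N(H,m,D)$, for integers $m,D\ge3$.**
>
> 1. For each vertex $v$ of $H$, create a *class* of $m$ agents, called *hubs*.
> 2. Join two distinct hubs whenever their classes are adjacent in $H$. A loop therefore makes its class a clique.
> 3. Give each hub $D$ new disjoint cliques of $D$ agents each, called its *satellites*.
> 4. Join each hub to every member of its own satellites.

The network has $|H|\,m(1+D^2)$ agents, and $|N_i|\le D^2+3m+1$.

Call a matrix *balanced* if it is invariant under permuting the members of a satellite, the satellites of a hub, and the hubs of a class together with their satellites. The map $\Psi$ preserves balanced PSD matrices.

We study matrices within $O(1/D)$ of a constant matrix. For $u\ge0$, define

$$\kappa=1+\rho^2u,\quad p=\frac{\sigma^2}{\sigma^2+\kappa},\quad q=1-p,\quad \gamma=\rho^2p^2,\quad c=\sigma^2q^2,\quad \varphi(u)=p^2\kappa. \tag{6}$$

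Note that $p\kappa=\sigma^2q$.

**Definition 1.** A *profile* is a tuple $\omega=(u,b,r,G)$, where $u,r\ge0$, $b\in\mathbb R$, and $G$ is a PSD matrix indexed by the vertices of $H$. Its associated matrix on the agents is

$$(X_\omega)_{ij}=b-g_i-g_j+\Gamma_{ij}.$$

Here $g_i=G_{vv}$ for a hub of class $v$, and $g_i=0$ for a satellite member. Also,

$$\Gamma_{ij}=\begin{cases}r&\text{if } i,j\text{ lie in the same satellite},\\ G_{vw}&\text{if } i,j\text{ are hubs of classes }v,w,\\ 0&\text{otherwise}.\end{cases}$$

These cases include $i=j$.

**Definition 2.** A matrix $M$ is *$\delta$-close to $\omega$ at level $\ell\ge0$* if it is balanced and PSD, and

$$|\ell-u|\le\delta,\qquad \|D(M-\ell J)-X_\omega\|\le\delta.$$

We now define the limit map, in which $\mu>0$ stands for $m/D$. Given a profile, put

$$z_v=\gamma(qr-pG_{vv}),\qquad K=\gamma G+\frac c\mu I,\qquad a^v=-K_{I(v)}^{-1}z_{I(v)}. \tag{7}$$

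The subscript $I(v)$ denotes a principal submatrix or a subvector, and $a^v$ is extended by zero outside $I(v)$. Define $F_\mu(\omega)=(u',b',r',G')$ by

$$u'=\varphi(u),\qquad b'=\gamma(1-2q)b-2\gamma qr,\qquad r'=\gamma r+c,\qquad G'_{vw}=K(a^v,a^w). \tag{8}$$

For the next two theorems, fix an upper bound $\Lambda$ on $u,|b|,r,\|G\|,\mu$ and $1/\mu$. The symbol $o(1)$ refers to the joint limit $\delta\to0$, $D\to\infty$. All bounds are uniform given $\rho,\sigma,\Lambda$. In particular, they do not depend on $H$.

**Theorem 1 (Scaling limit).** *Suppose that $|m/D-\mu|\le\delta$ and that $M$ is $\delta$-close to $\omega$ at level $\ell$. Then $\Psi(M)$ is $o(1)$-close to $F_\mu(\omega)$ at level $\varphi(\ell)$.*

For a set $C$ of classes, let $\|A\|_C$ be the maximum of $|A_{ij}|$ over pairs in which each index is a satellite member or a hub of a class in $C$. Thus $\|A\|_\varnothing$ involves satellite members only.

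**Theorem 2 (Derivative bounds).** *Under the hypotheses of Theorem 1, let $A$ be any symmetric matrix and let $A'=d\Psi(M)[A]$. There is a constant $B\ge1$ such that, for small $\delta$ and large $D$:*

1. *$\|A'\|\le B\|A\|$.*
2. *$\|A'\|_\varnothing\le\vartheta\|A\|_\varnothing+o(1)\|A\|$, where $\vartheta=\gamma(1+2q)<1$.*
3. *Suppose $z_w=0$ for all $w\notin C$, and $G_{vw}=0$ for all $v\in C$, $w\notin C$. Then $\|A'\|\le B\|A\|_C+o(1)\|A\|$.*
4. *If, in addition, $I(v)\cap C=\varnothing$ for all $v\in C$, then $\|A'\|_C\le B\|A\|_\varnothing+o(1)\|A\|$.*

## 4 Convergence, cycles and multiple equilibria

### 4.1 Background: orbits of the limit map

We have $\varphi'(u)=\gamma(1-2q)$, so $|\varphi'|\le(\sigma^2/(1+\sigma^2))^2<1$. Therefore the first three coordinates in (8) converge from every starting point. Their limits are the fixed point $u_*>0$ of $\varphi$ and

$$r_*=\frac c{1-\gamma},\qquad b_*=-\frac{2\gamma qr_*}{1-\gamma(1-2q)}.$$

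Here, and in the rest of Section 4 and its proofs, $p,q,\gamma,c$ without subscripts are evaluated at $u_*$. Put

$$\beta=\gamma p^2\in(0,1),\qquad G_*=\frac{qr_*}p,\qquad \mu_*=\frac{1-\gamma}{\gamma^2pq}.$$

The *loop pattern* is one vertex with a loop. For this pattern, fix $(u,b,r)=(u_*,b_*,r_*)$ and write $G=xG_*$. Then (8) becomes

$$x'=f(x)=\frac{\beta(1-x)^2}{x+\varepsilon},\qquad \varepsilon=\frac{\beta\mu_*}{\mu}. \tag{9}$$

The choice of $\mu$ can make $\varepsilon$ any positive number.

A *perfect code* in a loopless graph is an independent set $C$ such that each vertex outside $C$ has exactly one neighbor in $C$.

**Lemma 3.**

*(a) For the loop pattern and every $k\ge2$, there is $\mu$ for which $(u_*,b_*,r_*,0)$ has least period $k$ under $F_\mu$. The last profile in the cycle has $G=G_*$. For $k=2$ one can take $\mu=\mu_*$.*

*(b) Let $C$ be a perfect code in a loopless pattern. Put $G_{vw}=G_*$ if $v,w\notin C$ have the same neighbor in $C$, and $G_{vw}=0$ otherwise. Then $(u_*,b_*,r_*,G)$ is fixed by $F_{\mu_*}$.*

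**Lemma 4 (Transfer to finite networks).** *Let $\omega$ be a profile from Lemma 3, with parameter $\mu$ and period $k$, where $k=1$ in case (b). There is $\delta>0$ such that the following holds for all small enough $\tau>0$, all large enough $D$, and all $m$ with $|m/D-\mu|\le\tau$.*

1. *There is a matrix $M_*$ with $\Psi^k(M_*)=M_*$ whose orbit is stable. It is $o(1)$-close to $\omega$ at level $u_*$ as $\tau\to0$, $D\to\infty$.*
2. *This orbit attracts every matrix that is $\delta$-close to $\omega$ at a level $\ell$ with $|\ell-u_*|\le\tau$.*

*In case (b), all thresholds and error bounds are independent of $H$ and $C$.*

The cold start corresponds to the profile $(0,0,\sigma^2,0)$. The next lemma controls its transient.

**Lemma 5.** *For the loop pattern, write $F_\mu^t(0,0,\sigma^2,0)=(u_t,b_t,r_t,G_t)$. For every $\xi>0$, there is $\mu$ with $|\mu-\mu_*|<\xi$ and $\liminf_tG_t<\xi$.*

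### 4.2 A general convergence result

**Theorem 3.** *Consider any graph with $|N_i|\le\Delta$ for all $i$. If $\lambda=9\Delta\rho^2\sigma^4<1$, then $\Phi$ has a unique fixed point $V_*$. Moreover, $\|V(t)-V_*\|=O(\lambda^t)$ from every initial condition.*

The degrees in any counterexample must therefore grow as $\rho\sigma^2\to0$.

### 4.3 Non-convergence and non-uniqueness

The following results hold for every $0<|\rho|\le1$ and $\sigma>0$.

**Theorem 4 (Every period).** *For every $k\ge2$, there is a connected undirected graph on which $\Phi$ has a stable orbit of least period $k$. Along this orbit, the mean squared error of some agent takes $k$ distinct values.*

**Theorem 5 (Cold start).** *There is a connected undirected graph on which the trajectory from $V(0)=\sigma^2I$ approaches a stable orbit of least period two. The mean squared error of some agent has no limit.*

**Theorem 6 (Many equilibria).** *There are integers $n_0$ and $\Delta_0$, depending only on $\rho$ and $\sigma$, with the following property. For every $h\ge1$, some connected undirected graph with $n_0h$ agents and degrees at most $\Delta_0$ has at least $2^h$ stable equilibria.*

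In Theorem 5, a hub's mean squared error oscillates by an amount of order $1/D$. The information held by the whole population can oscillate much more. Define the *pooled error*

$$P(t)=\min\Big\{V(t)(w,w):\ \sum_iw_i=1\Big\}.$$

This is the error variance of the best unbiased linear combination of all current estimates.

**Corollary 1.** *For every $\xi>0$, there is a disjoint union of copies of a graph as in Theorem 5 on which the cold start gives*

$$\liminf_tP(t)\le\xi,\qquad \limsup_tP(t)\ge u_*-\xi.$$

## 5 A worked example

Take $\rho=1$ and $\sigma^2=4/3$. Then

$$u_*=\tfrac13,\quad p=q=\tfrac12,\quad \gamma=\tfrac14,\quad c=\tfrac13,\quad r_*=G_*=\tfrac49,\quad \mu_*=48.$$

For the loop pattern with $m=48D$, equations (7) and (8) give the following cycle.

| $G$ | $z$ | $K$ | weight $a$ on the hub average | next $G$ |
|---|---|---|---|---|
| $0$ | $1/18$ | $1/144$ | $-8$ | $4/9$ |
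| $4/9$ | $0$ | $17/144$ | $0$ | $0$ |

Satellite members see fewer estimates than hubs do, so they rely more on their fresh signals. Their errors therefore contain less of the common error caused by old information.

In the first phase, each hub exploits this difference. It gives weight $9$ to its satellites and weight $-8$ to the hubs. When all hubs do so, the useful difference disappears. In the second phase they simply average their satellites, which restores it.

A hub's mean squared error alternates between two values that differ by $(1+o(1))/(9D)$. In Corollary 1, the pooled error swings between nearly $0$ and nearly $1/3$ or more.

## 6 Comparison of related works

### 6.1 Learning a changing state

Theorems 4 and 5 show that the convergence theorem of [1] does not extend from complete graphs to all graphs. Theorem 6 shows that the equilibrium whose existence is proved in [2] need not be unique. Requiring stability does not restore uniqueness.

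The use of negative weights to cancel old information is due to earlier work. It is central to [2], where differences in signal precision make it possible. Related behavior appears in Eyster and Rabin [5]. In our networks the signals have equal precision, and the useful difference comes from unequal degrees. The new step is the feedback loop in which exploiting this difference removes it.

### 6.2 Learning a constant state

With a constant state and perfect recall, learning ends after finitely many rounds [4]. Without recall, Mossel and Tamuz [3] show that each agent's variance decreases, so it cannot oscillate. Their conjecture that the estimators themselves converge concerns that static model, and we do not decide it.

### 6.3 Techniques and scope

Finding cycles by following a critical orbit is a standard method for interval maps [6]. Perfect codes in graphs are due to Biggs [7]. Our results concern one period of memory, and we have not tried to find the smallest counterexample.

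## 7 Appendix

### 7.1 Proof of Lemma 1

Let $w$ be agent $i$'s vector of weights on old estimates, and let $s$ be its sum. The new error has variance

$$\rho^2V(w,w)+s^2+(1-s)^2\sigma^2.$$

For fixed $s$, the unique minimizer is $w=s\alpha^i$. The remaining expression $s^2\kappa_i+(1-s)^2\sigma^2$ is minimized at $s=p_i$, with value $\sigma^2q_i$.

If $e$ is the vector of old errors, the new error is $p_i(\rho\,\alpha^i\cdot e-\nu)+q_i\eta_i$. This gives (3). The first term of (3) is PSD and $q_i\ge1/(1+\sigma^2)$, which gives the lower bound.

The diagonal of $\Theta(M)$ determines every $q_i$ and $p_i$. Since $\rho\ne0$, equation (3) then determines $M$. ∎

### 7.2 Proof of Lemma 2

Optimality of $\alpha^i$ means that $V(\alpha^i,y)=0$ for all $y\in L_i$. Differentiating in direction $E$ gives $V(d\alpha^i,y)=-E(\alpha^i,y)$. Since $d\alpha^i\in L_i$,

$$V(d\alpha^i,\alpha^j)=V(d\alpha^i,\pi^{ij})=-E(\alpha^i,\pi^{ij}).$$

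The product rule now gives (4). Equation (5) follows from (3) and $dp_i=-\rho^2p_i^2A_{ii}/\sigma^2$. ∎

### 7.3 Proof of Theorem 1

**Step 1: expansion of the covariance.** Put $V=\Theta(M)$ and $Q=D(V-\varphi(\ell)J)$. The first term of (3) is a smooth function of $(M_{ij},M_{ii},M_{jj})$. At $(\ell,\ell,\ell)$, its value is $\varphi(\ell)$ and its gradient is $(\gamma,-\gamma q,-\gamma q)+o(1)$.

Write $X=X_\omega$. Taylor's theorem gives, uniformly over entries,

$$Q_{ij}=\gamma\big(X_{ij}-qX_{ii}-qX_{jj}\big)+Dc_i\mathbf 1\{i=j\}+o(1),$$

where $c_i=\sigma^2q_i^2=c+o(1)$.

The diagonal entry $X_{ii}$ is $b+r$ at a satellite member and $b-G_{vv}$ at a hub of class $v$. Put $z_i=0$ in the first case and $z_i=z_v$ in the second. Then

$$Q_{ij}=b'+z_i+z_j+\gamma\Gamma_{ij}+Dc_i\mathbf 1\{i=j\}+o(1). \tag{10}$$

**Step 2: products of averages.** Let $\mathbf k^S$, $\mathbf s^i$ and $\mathbf h^v$ be the uniform probability vectors on a satellite $S$, on the union of the satellites of hub $i$, and on class $v$. Their supports have sizes $D$, $D^2$ and $m$. Up to errors $o(1)$, equation (10) gives

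$$\begin{aligned}
Q(\mathbf k^S,\mathbf k^{S'})&=b'+r'\,\mathbf 1\{S=S'\},\\
Q(\mathbf s^i,\mathbf s^j)=Q(\mathbf s^i,\mathbf k^S)&=b',\\
Q(\mathbf h^v,\mathbf s^i)=Q(\mathbf h^v,\mathbf k^S)&=b'+z_v,\\
Q(\mathbf h^v,\mathbf h^w)&=b'+z_v+z_w+K_{vw}.
\end{aligned} \tag{11}$$

Let $\mathbf e^i$ be the unit vector at a hub $i$. Then $Q(\mathbf e^i,\mathbf e^i)=D(c+o(1))$. Its product with any of the averages above, or with $\mathbf e^j$ for $j\ne i$, is $O(1)$.

If $y$ sums to zero, then $Q(x,y)=D\,V(x,y)$ for every $x$. We may therefore use $Q$ to compute projections onto the spaces $L_i$.

**Step 3: the weights.** Let $j$ belong to a satellite $S$ of hub $i$. By uniqueness and symmetry, $\alpha^j$ lies on the line through $\mathbf k^S$ and $\mathbf e^i$. Minimizing along this line gives

$$\alpha^j=\mathbf k^S+O(1/D)\,(\mathbf e^i-\mathbf k^S). \tag{12}$$

Now let $i$ be a hub of class $v$. By symmetry, $\alpha^i-\mathbf s^i$ lies in the span of $\mathbf h^w-\mathbf s^i$ for $w\in I(v)$, together with $\mathbf e^i-\mathbf s^i$. The $Q$-Gram matrix of these directions is

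$$\begin{pmatrix}K_{I(v)}+o(1)&O(1)\\ O(1)&D(c+o(1))\end{pmatrix}. \tag{13}$$

Their products with $\mathbf s^i$ are $z_w+o(1)$ and $O(1)$, respectively. The block $K_{I(v)}$ has size at most three and is at least $(c/\mu)I$. Solving the normal equations gives

$$\alpha^i=\mathbf s^i+\sum_{w\in I(v)}(a^v_w+o(1))(\mathbf h^w-\mathbf s^i)+O(1/D)\,(\mathbf e^i-\mathbf s^i). \tag{14}$$

**Step 4: the new matrix.** Each weight vector sums to one, so

$$D\big(\Psi(M)_{ij}-\varphi(\ell)\big)=Q(\alpha^i,\alpha^j).$$

The last terms of (12) and (14) contribute $O(1/D)$ to this product. By (7), $a^v\cdot z=-K(a^v,a^v)=-G'_{vv}$. Using (11), the product equals the following, up to $o(1)$:

- $b'+r'\mathbf 1\{S=S'\}$ for members of satellites $S$ and $S'$;
- $b'-G'_{vv}$ for a hub of class $v$ and a satellite member;
- $b'-G'_{vv}-G'_{ww}+G'_{vw}$ for hubs of classes $v$ and $w$.

These are the entries of $X_{F_\mu(\omega)}$. Finally, $|\varphi(\ell)-\varphi(u)|\le\delta$.

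Each computation involved boundedly many averages, so the errors are uniform in $H$. ∎

### 7.4 Proof of Theorem 2

**Step 1: the projections.** We estimate $\pi^{ij}$ in the notation of Section 7.3. Put $a^{(j)}=a^w$ if $j$ is a hub of class $w$, and $a^{(j)}=0$ if $j$ is a satellite member.

Suppose first that $i$ belongs to a satellite $S$ of hub $i'$. Every $\alpha^j$ is constant on $S$. By symmetry, $\pi^{ij}$ is a multiple of $\mathbf e^{i'}-\mathbf k^S$. This direction has squared $Q$-norm $D(c+o(1))$, and its product with $\alpha^j$ is $O(1)$. Hence

$$|\pi^{ij}|_1=O(1/D). \tag{15}$$

Suppose next that $i$ is a hub of class $v$. We claim that $|\pi^{ij}|_1=O(1)$ and that, up to $o(1)$ in $\ell_1$,

$$\pi^{ij}\big|_{\rm hubs}=\sum_{w\in I(v)}y_w\mathbf h^w,\qquad y=K_{I(v)}^{-1}\big(z+Ka^{(j)}\big)_{I(v)}. \tag{16}$$

If $j=i$, or if $j$ lies in a satellite of $i$, then $N_j\subseteq N_i$. Thus $\pi^{ij}=\alpha^j-\alpha^i$, and the claim follows from (7), (12) and (14).

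Otherwise, $j$ is a hub $j'\ne i$ or lies in a satellite of such a hub $j'$. Consider the symmetries that fix $i$, $j'$ and all satellite members of $j'$. They fix $\alpha^j$ and preserve $L_i$, so they fix $\pi^{ij}$. Therefore $\pi^{ij}$ lies in the span of the directions used in (13), together with $\mathbf e^{j'}-\mathbf s^i$ if $j'\in N_i$.

The extra direction adds to (13) a diagonal entry $D(c+o(1))$ and off-diagonal entries $O(1)$. All the directions have bounded products with $\alpha^j$. By (11),

$$Q(\alpha^j,\mathbf h^w-\mathbf s^i)=z_w+(Ka^{(j)})_w+o(1).$$

The normal equations give coefficients $y_w+o(1)$ on the class directions and $O(1/D)$ on the others. This proves the claim.

**Step 2: the bounds.** Put

$$E^0_{ij}=\gamma(A_{ij}-qA_{ii}-qA_{jj}).$$

By (5), $d\Theta(M)[A]$ is the sum of $E^0$, a matrix with entries $o(1)\|A\|$, and a diagonal matrix with entries $O(\|A\|)$.

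All vectors in (4) have bounded $\ell_1$ norm. Each term of (4) also contains a weight vector, whose entries are $O(1/D)$ by (12) and (14). The diagonal matrix therefore contributes $O(\|A\|/D)$, and

$$A'_{ij}=E^0(\alpha^i,\alpha^j)-E^0(\pi^{ij},\alpha^i)-E^0(\pi^{ji},\alpha^j)+o(1)\|A\|. \tag{17}$$

This proves part 1. For the remaining parts, note that $\|E^0\|_C\le\vartheta\|A\|_C$ for every $C$.

For satellite members $i$ and $j$, substitute (12) and (15) into (17). This proves part 2. The constant satisfies $\vartheta=\rho^2p^2(3-2p)<1$ because $0<p<1$.

Under the hypothesis of part 3, $K$ is block diagonal with respect to $C$ and its complement, and $z$ is supported on $C$. Hence every $a^v$, and every $y$ in (16), is supported on $C$. All vectors in (17) then have $\ell_1$ mass $o(1)$ on hubs of classes outside $C$. This proves part 3.

Under the further hypothesis of part 4, a hub of class $v\in C$ has $a^v=0$ and $y=0$, since both are supported on $I(v)\cap C$. So for the pairs $i,j$ counted in $\|A'\|_C$, all vectors in (17) have mass $o(1)$ on the hubs. This proves part 4. ∎

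### 7.5 Proof of Lemma 3

(a) We have $f(1)=0$ and $f(0)=\beta/\varepsilon$. On $[1,\infty)$, the map $f$ increases strictly from $0$ to $\infty$ and satisfies $f(x)<x$.

Put $y_0=1$, and let $y_{j+1}>1$ solve $f(y_{j+1})=y_j$. Then $y_0<y_1<\cdots$, and each $y_j$ is continuous in $\varepsilon\in[0,\beta]$.

The function $\beta/\varepsilon-y_{k-2}(\varepsilon)$ tends to $+\infty$ as $\varepsilon\to0$ and is nonpositive at $\varepsilon=\beta$. So it has a zero in $(0,\beta]$. At that zero,

$$0\mapsto y_{k-2}\mapsto\cdots\mapsto y_0=1\mapsto0$$

is a cycle of $k$ distinct points. For $k=2$, the zero is $\varepsilon=\beta$.

(b) The matrix $G$ is PSD, since it consists of constant nonnegative diagonal blocks. Its rows indexed by $C$ vanish. We have $z_v=\gamma qr_*$ on $C$ and $z_v=0$ elsewhere.

Thus $a^v=0$ for $v\in C$. For $v\notin C$, the vector $a^v$ has one nonzero entry, located at the neighbor of $v$ in $C$. Its value is

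$$-\frac{\mu_*\gamma qr_*}{c}=-\frac1{\gamma p}.$$

Hence $G'_{vw}$ vanishes unless $v,w\notin C$ have the same neighbor in $C$. In that case it equals $c/(\mu_*\gamma^2p^2)=G_*$. ∎

### 7.6 Proof of Lemma 4

**Step 1: an iterate of $\Psi$ contracts.** Fix a multiple $L\ge2$ of $k$. Suppose that $M$ is $\delta$-close to $\omega$ and that $|m/D-\mu|\le\delta$. By Theorem 1, its first $L$ iterates are $o(1)$-close to the corresponding profiles. Theorem 2 therefore applies at each step.

In case (a), the last step starts from $G=G_*$, where $z=0$. Apply part 2 to the first $L-1$ steps, and part 3 with $C=\varnothing$ to the last.

In case (b), apply part 2 to the first $L-2$ steps. Then apply parts 4 and 3, in that order, with $C$ the perfect code.

Part 1 controls the accumulated errors. In both cases,

$$\|d\Psi^L(M)[A]\|\le\big(B^2\vartheta^{L-2}+o(1)\big)\|A\|.$$

The constant $B$ does not depend on $L$, since the profiles repeat. Choose $L$ so that $B^2\vartheta^{L-2}\le1/4$. Then fix $\delta$ so small that, for all large $D$,

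$$\|d\Psi^L(M)[A]\|\le\tfrac12\|A\|. \tag{18}$$

**Step 2: invariant sets.** Let $\tau\le\min(\delta,u_*/2)$ and $|\ell-u_*|\le\tau$. Write

$$e_\ell(M)=\|D(M-\ell J)-X_\omega\|.$$

Let $\mathcal B_\ell$ be the compact convex set of balanced PSD matrices with $e_\ell(M)\le\delta$.

For large $D$, the matrix

$$M_\ell=(\ell+b_*/D)\,yy^{\mathsf T}+\Gamma/D,\qquad y_i=1-\frac{g_i}{D\ell},$$

is balanced and PSD, and $e_\ell(M_\ell)=O(1/D)$.

Put $\ell'=\varphi^L(\ell)$. Apply Theorem 1 a total of $L$ times, with initial tolerance $\tau+O(1/D)$. It shows that both $e_\ell(M_\ell)$ and $e_{\ell'}(\Psi^L(M_\ell))$ are at most some $\xi$ that tends to zero as $\tau\to0$, $D\to\infty$.

By (18) and convexity, every $M\in\mathcal B_\ell$ satisfies

$$e_{\ell'}(\Psi^L(M))\le\tfrac12\big(e_\ell(M)+\xi\big)+\xi. \tag{19}$$

The right side is at most $3\delta/4$ once $\xi\le\delta/6$.

**Step 3: the orbit and its basin.** At $\ell=u_*$, the map $\Psi^L$ is a contraction of $\mathcal B_{u_*}$ into itself. Let $M_*$ be its unique fixed point there. Inequality (19) gives $e_{u_*}(M_*)\le3\xi$.

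By Theorem 1, $\Psi^k(M_*)$ also lies in $\mathcal B_{u_*}$ for small $\tau$ and large $D$. It is fixed by $\Psi^L$, so it equals $M_*$. Inequality (18) holds in every symmetric direction, whether balanced or not. Hence the orbit is stable.

Finally, let $M\in\mathcal B_\ell$. The levels $\ell_j=\varphi^{jL}(\ell)$ stay within $\tau$ of $u_*$ and converge to it. By (19), $e_{\ell_j}(\Psi^{jL}(M))\le3\delta/4$ for all $j\ge1$. Once $D|\ell_j-u_*|\le\delta/4$, the iterate lies in $\mathcal B_{u_*}$ and is attracted to the orbit.

In case (b), all profiles obey the same bound $\Lambda$. All choices are therefore uniform in $H$ and $C$. ∎

### 7.7 Proof of Lemma 5

The sequences $u_t,b_t,r_t$ do not depend on $\mu$, and $r_t>0$. Let $p_t,q_t,\gamma_t,c_t$ be the values of (6) at $u_t$, and put $x_t=p_tG_t/(q_tr_t)$. With $\varepsilon$ as in (9), equation (8) gives

$$x_0=0,\qquad x_{t+1}=f_t(x_t)=\frac{\beta_t(1-x_t)^2}{x_t+\lambda_t\varepsilon},$$

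where

$$\beta_t=\frac{\gamma_tp_tq_tr_t\,p_{t+1}}{q_{t+1}r_{t+1}}\to\beta,\qquad \lambda_t=\frac{p_tc_t}{\beta\mu_*\gamma_tq_tr_t}\to1.$$

These coefficients are positive and independent of $\varepsilon$. Each $x_t$ is real analytic in $\varepsilon>0$. Since $f_t(x)\le\beta_tx$ for $x\ge1$, every trajectory visits $[0,1]$ infinitely often.

**Step 1: $x_t$ takes the value $1$ for some parameter at every late time.** Choose $\varepsilon_1<\beta$ so that $\beta_t/(\lambda_t\varepsilon_1)\ge1$ for all $t$. Choose $t_0\ge1$ with $x_{t_0}(\varepsilon_1)\le1$.

For each fixed $t\ge1$, we have $x_t\to\infty$ as $\varepsilon\to0$. So there is $\varepsilon_0\in(0,\varepsilon_1)$ at which both $x_{t_0}$ and $x_{t_0+1}$ are at least $1$.

On $[\varepsilon_0,\varepsilon_1]$, the function $x_{t_0}$ takes the value $1$. Hence $x_{t_0+1}$ takes the value $0$, and by continuity also the value $1$.

If $x_t$ takes both values on this interval, then $x_{t+1}$ takes the value $0$ and a value at least $1$. By induction, $x_t$ takes the value $1$ on $[\varepsilon_0,\varepsilon_1]$ for every $t\ge t_0$.

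**Step 2: convergence to the fixed point is exceptional.** The map $f$ has one fixed point $\hat x$ in $[0,1]$. The equation $\hat x(\hat x+\varepsilon)=\beta(1-\hat x)^2$ gives $\hat x<1/2$. Moreover,

$$|f'(\hat x)|=\frac{2\hat x}{1-\hat x}+\frac{\hat x}{\hat x+\varepsilon}.$$

This exceeds $1$ exactly when $2\beta(1-\hat x)>\varepsilon$. So $\hat x$ is repelling on an interval $\mathcal I=[\varepsilon_0,\varepsilon_2]$ with $\varepsilon_2>\beta$.

The function $\hat x(\varepsilon)$ extends holomorphically near $\mathcal I$, and $f_t\to f$ uniformly near its graph. By compactness and the holomorphic inverse function theorem, there are a radius $R<1/2$ and a constant $\vartheta_1<1$ with the following properties. They hold for all large $t$, uniformly for $\varepsilon$ in a complex neighborhood of $\mathcal I$.

- The map $f_t$ is injective on the closed disc of radius $R$ about $\hat x(\varepsilon)$.
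- It has an inverse branch $\psi_t$ that maps this disc into itself, is holomorphic in $(x,\varepsilon)$, and satisfies $|\psi_t'|\le\vartheta_1$.

For each large $T$, the limit

$$W_T(\varepsilon)=\lim_{j\to\infty}\psi_T\circ\cdots\circ\psi_{T+j}(\hat x(\varepsilon))$$

is therefore uniform and holomorphic. On $\mathcal I$ it satisfies $|W_T|<1$.

Suppose that $x_t(\varepsilon)\to\hat x(\varepsilon)$. Then $x_t=\psi_t(x_{t+1})$ for all large $t$, so $x_T(\varepsilon)=W_T(\varepsilon)$ for all large $T$.

By Step 1, the analytic function $x_T-W_T$ is not identically zero on $\mathcal I$. It thus has finitely many zeros there. Consequently, $x_t\to\hat x$ for at most countably many $\varepsilon\in\mathcal I$.

**Step 3: approach to the two-cycle.** Choose $\varepsilon\in(\beta,\varepsilon_2)$ outside this countable set. For large $t$, the map $f_t$ sends $[0,1]$ into itself. So the set of limit points of $(x_t)$ lies in $[0,1]$. This set is clos, is invariant under $f$, and contains a point $y\ne\hat x$.

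On $[0,1]$, the map $f$ is strictly decreasing. Hence $f^{2j}(y)$ is monotone in $j$ and converges to a fixed point of $f^2$. That point is not $\hat x$, because $\hat x$ is repelling and $f$ is injective. The limit set therefore contains a two-cycle $\{x,x'\}$.

Subtracting the equations $f(x)=x'$ and $f(x')=x$ after clearing denominators gives $x+x'=2-\varepsilon/\beta$. So $x$ and $x'$ are the two roots of

$$(2-\varepsilon/\beta-x)(x+\varepsilon)=\beta(1-x)^2.$$

As $\varepsilon\downarrow\beta$, these roots tend to $0$ and $1$. Since $q_tr_t/p_t\to G_*$, choosing $\varepsilon$ close enough to $\beta$ proves the lemma. ∎

### 7.8 Proof of Theorem 3

Let $M$ be PSD, let $V=\Theta(M)$, and put $\bar p=\sigma^2/(1+\sigma^2)$. Then $p_i\le\bar p$ for all $i$.

Each $\alpha^i$ has squared $V$-norm at most $V_{ii}\le\sigma^2$. Projection does not increase this norm, so the same bound holds for each $\pi^{ij}$. These vectors have at most $\Delta$ nonzero entries. By Lemma 1 and Cauchy–Schwarz, their squared $\ell_1$ norms are at most $\Delta(1+\sigma^2)^2$. Hence (4) gives

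$$\|d\Pi(V)[E]\|\le3\Delta(1+\sigma^2)^2\|E\|.$$

The diagonal entries of (5) equal $\rho^2p_i^2A_{ii}$. For the other entries, use that $J+\rho^2M$ is PSD:

$$\frac{p_ip_j|1+\rho^2M_{ij}|}{\sigma^2}\le\frac{p_ip_j\sqrt{\kappa_i\kappa_j}}{\sigma^2}=\sqrt{p_iq_ip_jq_j}\le\bar p.$$

Thus $\|d\Theta(M)[A]\|\le3\rho^2\bar p^2\|A\|$.

Multiplying the two bounds shows that $\Psi$ is $\lambda$-Lipschitz on the closed convex cone of PSD matrices. The contraction mapping theorem gives a unique fixed point and convergence at rate $\lambda^t$. The conclusion passes to $\Phi$ because $\Theta$ is Lipschitz and $\Phi^t=\Theta\circ\Psi^{t-1}\circ\Pi$. ∎

### 7.9 Proof of Theorem 4

Use the loop pattern, take $\mu$ from Lemma 3(a), and set $m=\lceil\mu D\rceil$. For large $D$, Lemma 4 gives a stable orbit whose period divides $k$.

Let $G_0,\dots,G_{k-1}$ be the distinct values along the limiting cycle. By Theorem 1, each hub $i$ satisfies

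$$\Psi^t(M_*)_{ii}=u_*+\frac{b_*-G_t+o(1)}D,\qquad 0\le t<k.$$

These $k$ numbers are distinct for large $D$. By Lemma 1, $\Theta(M)_{ii}$ is a strictly increasing function of $M_{ii}$. So the hub's mean squared errors are distinct as well. ∎

### 7.10 Proof of Theorem 5

Apply Lemma 4 to the loop pattern, with $k=2$, parameter $\mu_*$ and profile $\omega=(u_*,b_*,r_*,0)$. This gives $\delta$ and any sufficiently small $\tau\le\delta$.

By Lemma 5, there are $\mu$ and a time $T$ such that $\omega_T=F_\mu^T(0,0,\sigma^2,0)$ satisfies

$$|\mu-\mu_*|\le\tau/2,\qquad |u_T-u_*|\le\tau,\qquad \|X_{\omega_T}-X_\omega\|\le\delta/2.$$

Fix $\mu$ and $T$, and set $m=\lceil\mu D\rceil$.

At the cold start, each $\alpha^i$ is uniform on $N_i$. Therefore

$$M(0)_{ij}=\frac{\sigma^2|N_i\cap N_j|}{|N_i|\,|N_j|}.$$

This equals $\sigma^2/(D+1)$ within a satellite and is $O(D^{-2})$ elsewhere. So $M(0)$ is $O(1/D)$-close to $(0,0,\sigma^2,0)$ at level $0$.

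By $T$ applications of Theorem 1, $M(T)$ is $o(1)$-close to $\omega_T$ at level $u_T$ as $D\to\infty$. For large $D$, it is thus $\delta$-close to $\omega$ at that level.

Part 2 of Lemma 4 shows that the trajectory approaches the stable orbit. As in Section 7.9, the hubs' two mean squared errors on this orbit differ when $\tau$ is small and $D$ is large. ∎

### 7.11 Proof of Theorem 6

Take $h$ disjoint copies of $K_4$ with one edge removed. Each copy has two *end* vertices of degree two and two *middle* vertices of degree three. Join the copies in a chain, using each end vertex at most once. The result is a connected pattern $H$ with $4h$ vertices and maximum degree three.

Choosing one middle vertex in every copy gives a perfect code. There are $2^h$ such choices.

By Lemmas 3(b) and 4, we can fix $D$ and $m=\lceil\mu_*D\rceil$, independently of $h$, so that each code $C$ gives a stable fixed point. At that point, a hub $i$ of class $v$ satisfies

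$$\big|D(M_{ii}-u_*)-b_*+G_*\mathbf 1\{v\notin C\}\big|<G_*/3.$$

Different codes therefore give different fixed points. Take $n_0=4m(1+D^2)$ and $\Delta_0=D^2+3m$. ∎

### 7.12 Proof of Corollary 1

Use the network of Section 7.10, where $\tau$ can be arbitrarily small and $D$ arbitrarily large. The symbol $o(1)$ refers to these choices. All estimates concern sufficiently late times, and the norm of a random variable is its standard deviation.

Each error is the sum of two independent parts, one linear in the innovations and one linear in the signal noises. By symmetry, all hubs have the same innovation part $y_H$, and all satellite members have the same innovation part $y$. Put $d=y_H-y$.

In a given update, let $p_H,p_S$ be the values of $p_i$ for the two types. Let $w_H,w_S$ be the total weights that their vectors $\alpha^i$ put on hubs. Lemma 1 gives

$$y'=p_S\big(\rho(y+w_Sd)-\nu\big),\qquad d'=\chi y'+\rho p_H(w_H-w_S)d, \tag{20}$$

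where $\chi=(p_H-p_S)/p_S$.

Put $\chi_0=\gamma r_*/(p\sigma^2D)$. By (12), $w_S=O(1/D)$. By (14) and the diagonal entries of the two profiles, the updates alternate between:

- Type I: $w_H=o(1)$ and $\chi=\chi_0(1+o(1))$.
- Type II: $w_H=-1/(\gamma p)+o(1)$ and $\chi=\chi_0(1/p+o(1))$.

We always have $|y|\le\sigma$, and the product of two consecutive coefficients of $d$ in (20) is $o(1)$. Hence eventually $|d|=O(1/D)$.

The first equation of (20), together with $u_*=p^2+\gamma u_*$, then gives

$$|y|^2=u_*+o(1),\qquad \langle y',y\rangle=\rho pu_*+o(1).$$

After a Type I update, $d'=\chi_0(y'+o(1))$. After the following Type II update,

$$d''=\chi_0\Big(\frac{y''}p-\frac\rho\gamma\,y'+o(1)\Big).$$

Since $\gamma=\rho^2p^2$, this gives $\langle y'',d''\rangle=o(\chi_0)$. The coefficient of the newest innovation shows that $|d''|\ge\chi_0(1-o(1))$.

Now take $h$ disjoint copies of the network, all tracking the same state. After a Type II update, the innovation part of any combination with weights summing to one lies on the line $y''+\mathbb Rd''$. Therefore

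$$P(t)\ge|y''|^2-\frac{\langle y'',d''\rangle^2}{|d''|^2}=u_*-o(1).$$

After a Type I update, put weight $-1/\chi_0$ on the average of all hubs and weight $1+1/\chi_0$ on the average of all satellite members. The innovation part is $y'-d'/\chi_0=o(1)$. Signal noises are independent across copies, so the other part has variance at most $\sigma^2(1+2/\chi_0)^2/h$.

Choose $\tau$ small, then $D$ large, and finally $h$ large. Both claimed inequalities follow. ∎
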